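\documentclass[reqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assA}{\textbf{A}\hspace{-3pt}}
\newtheorem{assL}{\textbf{L}\hspace{-3pt}}
\newtheorem{assH}{\textbf{H}\hspace{-3pt}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PE}{\mathbb{E}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\Rk}{\mathrm{R}}
\newcommand{\Kg}{\mathrm{K}_\gamma}
\newcommand{\To}{\mathrm{T}}
\newcommand{\Eo}{\mathrm{E}}
\newcommand{\gen}{\mathcal{A}}
\newcommand{\sol}{\mathcal{G}}
\newcommand{\Os}{\mathcal{O}_*}
\newcommand{\mS}{\mathsf{S}}
\newcommand{\mC}{\mathsf{C}}
\newcommand{\mM}{\mathsf{M}}
\newcommand{\mQ}{\mathsf{Q}}
\newcommand{\Lim}{\mathsf{Lim}}
\newcommand{\eps}{\varepsilon}
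\newcommand{\ps}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Which maximum likelihood estimator does unadjusted Langevin optimisation select? Implicit Fisher regularisation and a stepsize trichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SOUL method maximises a marginal likelihood by alternating a gradient step on the parameter with an unadjusted Langevin step on the latent variable. Its existing theory treats the discretisation bias as an error to be bounded, and does not say which maximiser is found when there are many. This paper shows that the bias is a regulariser. With Langevin stepsize $\gamma$, the mean field of SOUL is, up to $O(\gamma^{3/2})$, the gradient of the negative log-likelihood plus $\gamma/4$ times the Fisher information of the latent posterior. Only Lipschitz gradients and a tail condition are needed. For convex objectives, parameter stepsizes $n^{-a}$ and Langevin stepsizes $n^{-b}$, we then classify the whole triangle $0<b<a\leq1$. It splits into three regions meeting at $(2/3,1/3)$. In the first, the iterates freeze at a maximiser that depends on the initialisation. In the second, they descend the Fisher information along the set of maximisers. In the third, provided that the complete-data model separates the maximisers, every maximiser is a limit point. The results are illustrated with three examples, including one in which the bias alone teaches the sampler the inverse Fisher preconditioner.
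\end{abstract}

\section{Introduction}

Models with latent variables are commonly fitted by maximising a marginal likelihood whose gradient is a posterior expectation. The Stochastic Optimisation via Unadjusted Langevin (SOUL) method of De Bortoli, Durmus, Pereyra and Vidal \cite{soul} estimates this expectation with the unadjusted Langevin algorithm (ULA). In the version used in all their experiments, one Langevin move of size $\gamma_n$ alternates with one parameter move of size $\delta_n$. For a convex objective, $\delta_n=n^{-a}$ and $\gamma_n=n^{-b}$, they prove that the iterates converge to some maximiser if $2(1-a)<b<a-1/2$, which forces $a>5/6$. For a fixed stepsize $\gamma$, they bound the limiting gap in the objective by $C\gamma^{1/2}$.

In this paper we ask which maximiser is found. Latent variable models often have parameters that change the posterior without changing the marginal likelihood, so the choice matters for the empirical Bayes inference that follows. Work on biased stochastic approximation bounds the gradient, or the distance to the stationary set, in terms of the size of the bias \cite{tadic,karimi,gruffaz}. Such bounds cannot distinguish between two maximisers. To our knowledge the question has not been studied for SOUL or for its particle relatives \cite{kuntz,ipla,sharrock}.

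The answer involves the Fisher information $I(\theta)$ of the posterior with respect to shifts of the latent variable. We show that the leading term of the bias is $\gamma\nabla I/4$. On the set of maximisers this drift competes with the fluctuations of the chain, and the outcome is decided by the two series $\sum\delta_n\gamma_n$ and $\sum\delta_n^2/\gamma_n$. As a by-product, we show that the iterates approach the set of maximisers for all $0<b<a\leq1$. When that set is not a point, and under non-degeneracy conditions, they converge if and only if $a>\min\{2b,(1+b)/2\}$.

Several ingredients have precedents. For smooth potentials, first-order expansions of the invariant law of ULA are classical \cite{talay,abdulle}, as is the use of the Poisson equation to study its bias \cite{mattingly}. First-order Wasserstein bounds without third derivatives were recently obtained for strongly convex potentials \cite{pedrotti}, and Poisson correctors adapted to the drift and heat steps of ULA are used in \cite{xin1,xin2}. Those works give upper bounds, whereas selection depends on the exact coefficient and on its being a gradient in $\theta$. Modified objectives of a similar form are known for gradient descent \cite{barrett} and, with the Fisher information, for the JKO scheme \cite{halmos}. Slow motion along a set of minimisers has been studied for deterministic flows with a vanishing penalty \cite{attouch}, and for stochastic gradient descent \cite{li} by the method of \cite{katzenberger}. In the latter case it is caused by the noise. Here the selection is caused by the sampler's bias, and the noise can destroy it.

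The paper is organised as follows. Section~\ref{sec:method} describes the problem and the algorithm. Section~\ref{sec:examples} presents three examples, and Section~\ref{sec:theory} states the results. Appendix~\ref{sec:nonconvex} extends the trichotomy to non-convex objectives, and Appendix~\ref{sec:proofs} contains the proofs.

\section{The SOUL method and its time scales}\label{sec:method}

\subsection{Maximum marginal likelihood estimation}

Fix the data $y$. For a parameter $\theta\in\Theta\subset\R^{d_\Theta}$ and a latent variable $x\in\R^d$, let $U_\theta(x)=-\log p(x,y|\theta)$, to which a penalty on $\theta$ may be added. The objective, the posterior density and the set of solutions are
\[
f(\theta)=-\log\int_{\R^d}\rme^{-U_\theta(x)}\rmd x\;,\qquad \pi_\theta=\rme^{f(\theta)-U_\theta}\;,\qquad \mS=\argmin_\Theta f\;.
\]
With $H_\theta=\nabla_\theta U_\theta$, we have $\nabla f(\theta)=\pi_\theta(H_\theta)$. On functions of $x$, the symbols $\nabla$ and $\Delta$ act on $x$. The \emph{posterior Fisher information} is
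\[
I(\theta)=\int_{\R^d}|\nabla\log\pi_\theta(x)|^2\pi_\theta(x)\rmd x=\pi_\theta(|\nabla U_\theta|^2)=\pi_\theta(\Delta U_\theta)\;.
\]
It measures the sharpness of the posterior in $x$, and is different from the Fisher information of the statistical model in $\theta$.

\subsection{The algorithm}

Let $\Pi_\Theta$ be the projection onto $\Theta$ and let $(Z_n)$ be independent standard Gaussian vectors. Starting from deterministic $\theta_0\in\Theta$ and $X_0\in\R^d$, SOUL with batch size one is
\begin{equation}\label{eq:soul}
\begin{aligned}
X_{n+1}&=X_n-\gamma_n\nabla U_{\theta_n}(X_n)+\sqrt{2\gamma_n}\,Z_{n+1}\;,\\
\theta_{n+1}&=\Pi_\Theta\big[\theta_n-\delta_nH_{\theta_n}(X_{n+1})\big]\;.
\end{aligned}
\end{equation}
We write $\Rk_{\gamma,\theta}$ for the kernel of the first line and $\pi_{\gamma,\theta}$ for its invariant law. The \emph{mean field} of the algorithm is $\theta\mapsto\pi_{\gamma,\theta}(H_\theta)$. Set
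\[
\eps_n=\delta_n/\gamma_n\;,\qquad \alpha_n=\delta_n\gamma_n\;,\qquad\beta_n=\delta_n^2/\gamma_n\;.
\]
Informally, $\eps_n$ is the distance that the parameter travels while the chain relaxes, $\alpha_n$ is its displacement per iteration due to the bias, and $\beta_n$ is the variance that it gains per iteration.

\section{Examples}\label{sec:examples}

The following examples are consequences of the theorems of Section~\ref{sec:theory}. We say that $\delta_n\propto(n+1)^{-a}$ and $\gamma_n\propto(n+1)^{-b}$ are \emph{selecting} if $0<2b<a\leq1-b$.

\subsection{Implicit penalties}

In probabilistic principal component analysis, $x\sim\mathrm N(0,\mathrm I_d)$ and $y|x\sim\mathrm N(Wx,\sigma^2\mathrm I)$, with $\theta=W$. Then $I(W)=d+\|W\|_{\mathrm F}^2/\sigma^2$. By Theorem~\ref{thm:field}, ULA adds to first order a ridge penalty of weight $\gamma/(4\sigma^2)$.

In the audio model of \cite[Section 3.2]{soul}, the likelihood is linear Gaussian and the prior is proportional to $\exp(-\theta\sum_ih_\lambda(x_i))$, with $h_\lambda$ the Huber function and $\theta>0$. The potential is not twice differentiable, but Theorem~\ref{thm:field} applies. Up to a constant, $I(\theta)=\theta\sum_i\pi_\theta(|x_i|\leq\lambda)$, which is $\theta$ times the expected number of inactive coefficients.

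\subsection{Variance components}

Let $y=1$ be the sum of a centred Gaussian signal of variance $\theta_1$ and an independent centred Gaussian noise of variance $\theta_2$, and let $\Theta=[1/4,1]^2$. With $s=\theta_1+\theta_2$, the objective $f=\log(2\pi s)/2+1/(2s)$ is convex on $\Theta$, and $\mS=\{(t,1-t):1/4\leq t\leq3/4\}$.

If $x$ is the signal, then $I=1/\theta_1+1/\theta_2$. With selecting stepsizes, $\theta_n\to(1/2,1/2)$ almost surely from every starting point. If the signal is instead written as $\theta_1^{1/2}x$ with $x$ standard Gaussian, then $I=1+\theta_1/\theta_2$ and $\theta_n\to(1/4,3/4)$. Two codings of the same model thus give different estimates, although $\gamma_n\to0$. With $(a,b)=(0.7,0.5)$, the set of limit points is the whole segment $\mS$ in both codings.

\subsection{Learning a preconditioner from the bias}

Consider a model satisfying the assumptions of Theorem~\ref{thm:field}, in which $f$ is convex with a unique minimiser $\theta^\star$. In the spirit of parameter expansion \cite{liu}, run SOUL on $\tilde U_{\theta,A}(z)=U_\theta(\rme^Az)$, where $A$ ranges over the symmetric traceless matrices with $\|A\|_{\mathrm F}\leq\rho$. The assumptions are preserved and the objective does not depend on $A$. A Langevin move on $z$ is a Langevin move on $x=\rme^Az$ with preconditioner $\rme^{2A}$.

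Let $\mathcal I=\pi_{\theta^\star}(\nabla U_{\theta^\star}\nabla U_{\theta^\star}^\top)$, which is positive definite. Then $I(\theta^\star,A)=\tr(\rme^{2A}\mathcal I)$. For large $\rho$, the radial derivative $2\tr(A\rme^{2A}\mathcal I)$ is positive when $\|A\|_{\mathrm F}=\rho$, because the largest eigenvalue of $A$ is large and $t\rme^{2t}$ is bounded below. Every constrained critical point is therefore interior. The only critical point of $P\mapsto\tr(P\mathcal I)$ on $\{P\succ0:\det P=1\}$ is proportional to $\mathcal I^{-1}$. Hence, with selecting stepsizes, Theorem~\ref{thm:select} gives
\[
\theta_n\to\theta^\star\;,\qquad\rme^{2A_n}\to(\det\mathcal I)^{1/d}\,\mathcal I^{-1}\qquad\text{almost surely.}
\]
This is the preconditioner that Titsias \cite{titsias} derived by optimising a squared jump distance. Here it is obtained without a separate adaptation rule.

\section{Theoretical analysis of selection by SOUL}\label{sec:theory}

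\subsection{Notations and convention}

We write $\Lim$ for the set of limit points of $(\theta_n)$, and $\mathrm N_\mS(u)$ for the normal cone of a convex set $\mS$ at $u$. A \emph{modulus} is a non-decreasing function $\omega$ with $\omega(0)=\omega(0+)=0$. Our moduli depend neither on the stepsizes nor on the starting point. The positive constants $C,c,p,\eta$ may change from line to line.

\subsection{Assumptions}

\begin{assA}
$\Theta$ is compact and convex, and is contained in a bounded open convex set $\mathsf U$.
\end{assA}

\begin{assL}
The map $(\theta,x)\mapsto U_\theta(x)$ is $\mathrm C^1$ on $\mathsf U\times\R^d$. There are $\mathtt L,p\geq0$ such that, for $\theta,\theta'\in\mathsf U$ and $x,x'\in\R^d$, $|\nabla U_\theta(x)-\nabla U_\theta(x')|\leq\mathtt L|x-x'|$ and
\[
|\nabla U_\theta(x)-\nabla U_{\theta'}(x)|+|H_\theta(x)-H_{\theta'}(x)|\leq\mathtt L|\theta-\theta'|(1+|x|)^p\;.
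\]
\end{assL}

\begin{assL}
There are $\mathtt m_1,\mathtt m_2,\mathtt c>0$ such that $\ps{\nabla U_\theta(x)}{x}\geq\mathtt m_1|x|+\mathtt m_2|\nabla U_\theta(x)|^2-\mathtt c$ on $\mathsf U\times\R^d$.
\end{assL}

These are the regularity and tail conditions of \cite{soul} for $H_\theta=\nabla_\theta U_\theta$, with polynomial weights where that paper allows exponential ones. No convexity in $x$ is required. Fix $\bar\gamma\in(0,\min(1,2\mathtt m_2))$.

\begin{assH}
The sequence $(\gamma_n)$ is non-increasing in $(0,\bar\gamma]$, with limit $\gamma_\infty\geq0$. Moreover $\delta_n>0$, $\sum_n\delta_n=\infty$, $\eps_n=O(n^{-\eta})$ for some $\eta>0$, and
\[
|\delta_{n+1}/\delta_n-1|+|\gamma_{n+1}/\gamma_n-1|=O(\delta_n)\;.
\]
\end{assH}

\subsection{Main results}

We first identify the function that SOUL minimises to first order in $\gamma$. Here $f$ need not be convex.

\begin{theorem}[Implicit regularisation]\label{thm:field}
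Assume \textup{\textbf{A1}, \textbf{L1}, \textbf{L2}}. Then $I$ has a Lipschitz gradient on $\Theta$, and there is $C$ such that for all $\theta\in\Theta$ and $\gamma\in(0,\bar\gamma]$,
\[
\Big|\pi_{\gamma,\theta}(H_\theta)-\nabla\Big(f+\frac\gamma4I\Big)(\theta)\Big|\leq C\gamma^{3/2}\;.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{sec:pf-field}.\end{proof}

\emph{In the rest of this section we assume \textup{\textbf{A1}, \textbf{L1}, \textbf{L2}, \textbf{H1}} and that $f$ is convex on $\Theta$.} Thus $\mS$ is compact and convex. It may have any dimension and may meet $\partial\Theta$, and no growth of $f$ away from $\mS$ is assumed.

\begin{theorem}[Consistency]\label{thm:cons}
There is a modulus $\omega$ such that $\limsup_n\dist(\theta_n,\mS)\leq\omega(\gamma_\infty)$ almost surely.
\end{theorem}

\begin{theorem}[Freezing]\label{thm:freeze}
If $\sum_n(\alpha_n+\beta_n)<\infty$, the following statements hold.
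\begin{enumerate}[label=(\alph*)]
\item Almost surely, $\theta_n$ converges to some $\theta_\infty\in\mS$, and $\sum_n\delta_n\{f(\theta_n)-\min_\Theta f\}<\infty$.
\item If $\theta_0\in\mS$ and the stepsizes are replaced by $(\delta_{n+n_0},\gamma_{n+n_0})$, then $\PE|\theta_\infty-\theta_0|^2\to0$ as $n_0\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof of Theorems \ref{thm:cons} and \ref{thm:freeze}]See Appendix~\ref{sec:pf-freeze}.\end{proof}

For comparison, \cite[Theorem 3]{soul} requires $\sum\delta_n\gamma_n^{1/2}$ and $\sum\delta_n^2/\gamma_n^2$ to be finite in order to conclude (a). By (b), the limit can be close to any point of $\mS$.

To describe the second regime, let $t_n=\sum_{k<n}\alpha_k$ and let $(\Psi_t)_{t\geq0}$ be the semiflow on $\mS$ defined by
\begin{equation}\label{eq:flow}
\dot u\in-\tfrac14\nabla I(u)-\mathrm N_\mS(u)\;.
\end{equation}
Its equilibria are the constrained critical points
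\[
\mC=\{u\in\mS:\ps{\nabla I(u)}{z-u}\geq0\text{ for all }z\in\mS\}\;.
\]
If $I$ is convex on $\mS$, or if $\mC$ is a point, then $\mC=\argmin_\mS I$.

\begin{theorem}[Selection]\label{thm:select}
Assume that $\sum_n\alpha_n=\infty$ and that $\beta_n/\alpha_n=O(n^{-\eta})$ for some $\eta>0$.
\begin{enumerate}[label=(\alph*)]
\item If $\gamma_\infty=0$, then almost surely, for every $T>0$,
\[
\lim_{n\to\infty}\ \max_{m:\,0\leq t_m-t_n\leq T}|\theta_m-\Psi_{t_m-t_n}(\Pi_\mS\theta_n)|=0\;.
\]
If in addition $I(\mC)$ has empty interior, then $\Lim$ is almost surely a connected subset of $\mC$.
\item If $\mC=\argmin_\mS I$, there is a modulus $\omega'$ such that almost surely
\[
\limsup_n\dist\big(\theta_n,\argmin\nolimits_\mS I\big)\leq\omega'(\gamma_\infty)\;.
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{sec:pf-select}.\end{proof}

Part (b) covers a fixed Langevin stepsize, as in the experiments of \cite{soul}. Reducing that stepsize slows the selection down but does not remove it.

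In the last regime we must exclude directions in which nothing in the model changes. The next condition says that the complete-data likelihood is sensitive to displacements within $\mS$.

\begin{assL}
For all distinct $\theta,u\in\mS$, the function $x\mapsto\ps{H_\theta(x)}{\theta-u}$ is not constant.
\end{assL}

\begin{theorem}[Wandering]\label{thm:wander}
Assume \textup{\textbf{L3}}, $\sum_n\beta_n=\infty$ and $\alpha_n=O(\beta_n)$. Then $\Lim=\mS$ almost surely.
\end{theorem}
\begin{proof}See Appendix~\ref{sec:pf-wander}.\end{proof}

\subsection{Application to polynomial stepsizes}

Let $\delta_n=\delta_0(n+1)^{-a}$ and $\gamma_n=\gamma_0(n+1)^{-b}$, with $0\leq b<a\leq1$ and $\gamma_0\leq\bar\gamma$. Then \textbf{H1} holds, $\alpha_n\asymp n^{-(a+b)}$ and $\beta_n\asymp n^{-(2a-b)}$. Exactly one row of the following table applies, boundary cases included.
\begin{center}
\begin{tabular}{lll}
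\hline
Exponents & Behaviour & Result\\
\hline
$a+b>1$ and $2a-b>1$ & freezing & Theorem~\ref{thm:freeze}\\
$a+b\leq1$ and $a>2b$ & descent of $I$ on $\mS$ & Theorem~\ref{thm:select}\\
$2a-b\leq1$ and $a\leq2b$ & $\Lim=\mS$, under \textbf{L3} & Theorem~\ref{thm:wander}\\
\hline
\end{tabular}
\end{center}
The three regions are obtained by joining the centroid $(2/3,1/3)$ of the triangle to its vertices. The region covered by \cite[Theorem 3]{soul} is a quarter of the first one.

\begin{corollary}
Assume $b>0$ and \textup{\textbf{L3}}, that $\mS$ is not a point, and that $\mC$ is finite. Then $(\theta_n)$ converges with probability one if $a>\min\{2b,(1+b)/2\}$, and with probability zero otherwise.
\end{corollary}
\begin{proof}
The inequality fails exactly in the third row. In the second row, $\Lim$ is a connected subset of a finite set.
\end{proof}

When $I$ has several critical points on $\mS$, we do not prove that saddle points are avoided. In the third regime, we make no claim about convergence of averages of the iterates.

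\appendix

\section{Non-convex objective function}\label{sec:nonconvex}

We now drop convexity. Let $\mM$ be a connected smooth embedded submanifold of the interior of $\Theta$, of positive dimension and without boundary. Assume that $f$ is smooth near $\mM$, that $\nabla f=0$ on $\mM$, and that $\nabla^2f$ is positive definite on the normal spaces of $\mM$.

We use the following facts \cite{falconer,li}. The map $\Lambda$ that sends a point to the limit of its trajectory under $\dot\theta=-\nabla f(\theta)$ is a $\mathrm C^2$ retraction of a neighbourhood of $\mM$ onto $\mM$. It satisfies $\mathrm D\Lambda\nabla f=0$, and at points of $\mM$ its differential is the orthogonal projection onto the tangent space.

\begin{theorem}
Assume \textup{\textbf{A1}, \textbf{L1}, \textbf{L2}, \textbf{H1}} and $\gamma_\infty=0$. The following statements hold almost surely on the event $\{\Lim\subset\mM\}$.
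\begin{enumerate}[label=(\alph*)]
\item With the stepsizes of Theorem~\ref{thm:freeze}, $(\theta_n)$ converges.
\item With those of Theorem~\ref{thm:select}, $\Lim$ consists of critical points of $I|_\mM$, provided that the set of critical values has empty interior.
\item With those of Theorem~\ref{thm:wander}, $\Lim=\mM$, provided that $\ps{H_\theta}{z}$ is non-constant for every $\theta\in\mM$ and every non-zero tangent vector $z$ at $\theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the notation of Appendix~\ref{sec:proofs}. It suffices to work on $\{\Lim\subset\mQ\}$ for a fixed compact $\mQ\subset\mM$. For a smooth function $F$ on $\mM$, let $\tilde F$ be $F\circ\Lambda$ times a cutoff equal to $1$ near $\mQ$. For large $n$ we have $\ps{\nabla\tilde F}{\nabla f}(\theta_n)=0$, and the projection in \eqref{eq:soul} is inactive because $\delta_nH_{\theta_n}(X_{n+1})\to0$. Put $D_n=\tilde F(\theta_n)-\ps{\zeta_n}{\nabla\tilde F(\theta_n)}$. Lemma~\ref{lem:dec} and Taylor's formula give, for such $n$,
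\[
D_{n+1}=D_n-\ps{\alpha_nr_n+\xi_n}{\nabla\tilde F(\theta_n)}+\Os(\beta_n)\;.
\]

(a) The series of increments converges. Taking for $F$ the ambient coordinates shows that $\Lambda(\theta_n)$ converges, and $\theta_n-\Lambda(\theta_n)\to0$.

(b) With the same choice of $F$, Lemmas~\ref{lem:mean}, \ref{lem:negl} and \ref{lem:avg} give
\[
\theta_m-\theta_n+\frac14\sum_{k=n}^{m-1}\alpha_k\mathrm D\tilde\Lambda(\theta_k)\nabla I(\theta_k)\to0
\]
uniformly over $0\leq t_m-t_n\leq1$, where $\tilde\Lambda$ is $\Lambda$ times the cutoff. By Gronwall's lemma, $(\theta_n)$ is an asymptotic pseudotrajectory of the Lipschitz field $-\mathrm D\tilde\Lambda\nabla I/4$. Hence $\Lim$ is invariant and internally chain transitive \cite[Theorem 5.7]{benaim}. On $\Lim$ this field is the negative Riemannian gradient of $I/4$. An internally chain transitive set consists of equilibria if there is a strict Lyapunov function whose equilibrium values have empty interior \cite[Proposition 6.4]{benaim}.

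(c) Let $\mathsf B\subset\mM$ be non-empty and open. There is a smooth $F$ without critical points in $\mQ\setminus\mathsf B$. Indeed, a Morse function has finitely many critical points in a connected, relatively compact open set that contains $\mQ$ and meets $\mathsf B$, and a diffeomorphism supported in that set moves them into $\mathsf B$. Repeat Appendix~\ref{sec:pf-wander} with $\tilde F(\theta)$ and $\nabla\tilde F(\theta)$ in place of $|\theta-u|^2/2$ and $\theta-u$. It shows that $\{\Lim\subset\mQ\setminus\mathsf B\}$ is a null event. Let $\mathsf B$ range over a countable base.
\end{proof}

\section{Postponed proofs}\label{sec:proofs}

Assumptions \textbf{A1}, \textbf{L1} and \textbf{L2} are in force throughout. For functions $\psi$ and numbers $s\geq0$, both indexed by some of $\theta,\theta',\gamma,n$, we write $\psi\lesssim s$ if $|\psi(x)|\leq Cs(1+|x|)^p$ almost everywhere, with $C$ and $p$ independent of the indices. We write $[\psi](x)$ for the H\"older seminorm of order $1/2$ of $\psi$ on the ball $\mathrm B(x,1)$.

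\subsection{Technical lemmas}

By \textbf{L1}, the difference quotients of $U_\theta$ in $\theta$ have $x$-gradients $\lesssim1$. Hence $H_\theta$ is locally Lipschitz and $H_\theta,\nabla H_\theta\lesssim1$. Integrating \textbf{L2} along rays gives $\pi_\theta(x)\leq C\rme^{-c|x|}$. It follows that $\nabla f$ is Lipschitz and that $\nabla_\theta\pi_\theta=-\bar H_\theta\pi_\theta$, where $\bar H_\theta=H_\theta-\nabla f(\theta)$. The same tail bound justifies the integrations by parts below.

Let $\gen_\theta=\Delta-\ps{\nabla U_\theta}{\nabla}$ and $V(x)=\exp(\mathtt m_1\sqrt{1+|x|^2}/4)$. By \cite[Propositions 18, 19 and Lemma 20]{soul}, there are $c\in(0,1)$ and $C$ such that, for $\theta\in\Theta$ and $\gamma\leq\bar\gamma$,
\begin{equation}\label{eq:drift}
\Rk_{\gamma,\theta}V\leq(1-c\gamma)V+C\gamma\;,\qquad\gen_\theta V\leq-cV+C\;,\qquad\pi_{\gamma,\theta}(V)\leq C\;.
\end{equation}
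By induction, $\PE V(X_n)\leq\max\{V(X_0),C/c\}$. For $p\geq1$, the function $V_p=(p+\log V)^p$ is comparable to $(1+|x|)^p$, and is an increasing concave function of $V$. Bounding a concave function by its tangent gives
\begin{equation}\label{eq:polydrift}
\Rk_{\gamma,\theta}V_{p+1}(x)\leq V_{p+1}(x)-c\gamma(1+|x|)^p+C\gamma\;.
\end{equation}

\begin{lemma}\label{lem:poisson}
Let $g\lesssim1$ be locally Lipschitz. There is a unique $\mathrm C^2$ function $\varphi=\sol_\theta g$ of polynomial growth such that $-\gen_\theta\varphi=g-\pi_\theta(g)$ and $\pi_\theta(\varphi)=0$. Moreover:
\begin{enumerate}[label=(\alph*)]
\item $\varphi,\nabla\varphi,[\nabla\varphi],\Delta\varphi\lesssim1$, with constants independent of the Lipschitz constants of $g$;
\item if $\nabla g\lesssim1$, then $\nabla^2\varphi,[\nabla^2\varphi],\nabla\Delta\varphi\lesssim1$;
\item $\psi=\sol_\theta g-\sol_{\theta'}g$ satisfies $\psi,\nabla\psi,\Delta\psi\lesssim|\theta-\theta'|$.
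\end{enumerate}
\end{lemma}

\begin{proof}
Let $(\mathrm P_t)$ be the diffusion semigroup of $\gen_\theta$. The drifts are locally bounded uniformly in $\theta$, so the density of $\mathrm P_1$ is bounded below on compact sets uniformly in $\theta$. With \eqref{eq:drift}, Harris' theorem \cite{harris} gives $|\mathrm P_tg-\pi_\theta(g)|\leq C\rme^{-ct}V$. Also $\mathrm P_tV\leq V+C$, so $\mathrm P_tV_p\leq CV_p$ by Jensen's inequality. Therefore
\[
|\mathrm P_tg(x)-\pi_\theta(g)|\leq C\min\{(1+|x|)^p,\rme^{-ct}V(x)\}\;.
\]
The function $\varphi=\int_0^\infty(\mathrm P_tg-\pi_\theta(g))\rmd t$ is thus continuous and bounded by $C(1+|x|)^{p+1}$. By Dynkin's formula, it agrees on each ball with the classical solution of the corresponding Dirichlet problem. The difference of two solutions is invariant under $\mathrm P_t$ and centred, hence zero.

Rescale the ball $\mathrm B(x,(1+|x|)^{-1})$ to the unit ball. The rescaled drift is bounded and Lipschitz, uniformly in $x$ and $\theta$. The interior $W^{2,2d}$ estimate \cite[Theorem 9.11]{gt} and Morrey's inequality bound the $\mathrm C^{1,1/2}$ norm of the solution on the half ball by the suprema of the solution and the right-hand side. In case (b), the Schauder estimate \cite[Theorem 6.2]{gt} bounds its $\mathrm C^{2,1/2}$ norm. Undoing the scaling costs powers of $1+|x|$. The bounds on $\Delta\varphi$ and $\nabla\Delta\varphi$ follow from $\Delta\varphi=\ps{\nabla U_\theta}{\nabla\varphi}-g+\pi_\theta(g)$.

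For (c), let $\varphi'=\sol_{\theta'}g$ and $k=\ps{\nabla U_\theta-\nabla U_{\theta'}}{\nabla\varphi'}\lesssim|\theta-\theta'|$. Uniqueness gives $\varphi'-\pi_\theta(\varphi')=\sol_\theta(g+k)$. Hence $\psi=-\sol_\theta k-(\pi_\theta-\pi_{\theta'})(\varphi')$, and (a) applies.
\end{proof}

A Taylor expansion of $\Rk_{\gamma,\theta}\varphi$ to order $\gamma^2$ would need four derivatives of $\varphi$. We instead modify $\varphi$ so that the Gaussian step is treated exactly. Let $\kappa$ be the radial Schwartz function with Fourier transform $|\xi|^2/(\rme^{|\xi|^2}-1)$. Then $\int\kappa=1$ and $\int|z|^2\kappa(z)\rmd z=d$. With $v=\nabla U_\theta$, define
\begin{gather}
\Kg\varphi(x)=\int\kappa(z)\varphi(x+\sqrt\gamma z)\rmd z\;,\qquad\To_\gamma\varphi=\Kg\varphi-\gamma\Delta\varphi\;,\notag\\
\Eo_{\gamma,\theta}\varphi(x)=\ps{v}{\nabla\varphi-\Kg\nabla\varphi}(x)+\int_0^1\ps{v(x)}{\Kg\nabla\varphi(x)-\Kg\nabla\varphi(x-s\gamma v(x))}\rmd s\;.\label{eq:E}
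\end{gather}

\begin{lemma}\label{lem:corr}
Let $g$ and $\varphi=\sol_\theta g$ be as in Lemma~\ref{lem:poisson}. Then
\begin{equation}\label{eq:corr}
g-\pi_\theta(g)=\gamma^{-1}(\mathrm{Id}-\Rk_{\gamma,\theta})\To_\gamma\varphi+\Eo_{\gamma,\theta}\varphi\;,
\end{equation}
with $\To_\gamma\varphi-\varphi\lesssim\gamma$ and $\Eo_{\gamma,\theta}\varphi\lesssim\gamma^{1/2}$. If $\nabla g\lesssim1$, then
\[
\Eo_{\gamma,\theta}\varphi\lesssim\gamma\;,\qquad\Kg\nabla\varphi-\nabla\varphi\lesssim\gamma\;,\qquad\Kg\varphi-\varphi-\tfrac\gamma2\Delta\varphi\lesssim\gamma^{3/2}\;.
\]
\end{lemma}

\begin{proof}
With $\tau=\gamma|\xi|^2$, the symbols of $\Kg$ and $\To_\gamma$ are $\tau/(\rme^\tau-1)$ and $\tau\rme^\tau/(\rme^\tau-1)$. Thus $\rme^{\gamma\Delta}\To_\gamma=\Kg$ on tempered distributions, and
\[
(\Rk_{\gamma,\theta}-\mathrm{Id})\To_\gamma\varphi(x)=\Kg\varphi(x-\gamma v(x))-\Kg\varphi(x)+\gamma\Delta\varphi(x)=\gamma\gen_\theta\varphi(x)+\gamma\Eo_{\gamma,\theta}\varphi(x)\;.
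\]
This is \eqref{eq:corr}.

If a continuous $\psi$ satisfies $|\Delta\psi|\leq M$ on $\mathrm B(x,\rho)$ in the sense of distributions, its mean over the boundary sphere differs from $\psi(x)$ by at most $M\rho^2/(2d)$. Since $\kappa$ is radial, $\psi,\Delta\psi\lesssim1$ therefore implies $\Kg\psi-\psi\lesssim\gamma$. Taking $\psi=\varphi$ gives $\To_\gamma\varphi-\varphi\lesssim\gamma$. Next, apply the interior gradient estimate \cite[Section 3.4]{gt}
\[
|\nabla\psi(x)|\leq C\sup_{\mathrm B(x,\rho)}\big(\rho^{-1}|\psi|+\rho|\Delta\psi|\big)
\]
to $\psi=\Kg\varphi-\varphi$ with $\rho=\gamma^{1/2}$. It shows that the first term of \eqref{eq:E} is $\lesssim\gamma^{1/2}$. So is the second, because $\nabla\varphi,[\nabla\varphi]\lesssim1$.

If $\nabla g\lesssim1$, then $\Delta\nabla\varphi\lesssim1$ gives $\Kg\nabla\varphi-\nabla\varphi\lesssim\gamma$, and $\nabla^2\varphi\lesssim1$ makes the second term of \eqref{eq:E} $\lesssim\gamma$. For the last bound, apply the spherical mean estimate to $\varphi-\Delta\varphi(x)|\cdot-x|^2/(2d)$, whose Laplacian is at most $C\rho(1+|x|+\rho)^p$ in absolute value on $\mathrm B(x,\rho)$.
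\end{proof}

\subsection{Proof of Theorem~\ref{thm:field}}\label{sec:pf-field}

Define, componentwise, $\phi_\theta=\sol_\theta H_\theta$ and $r_{\gamma,\theta}=\gamma^{-1}\Eo_{\gamma,\theta}\phi_\theta$. Up to sign, $\nabla\phi_\theta$ is the canonical posterior connection of \cite{sharrock}. The function $r_{\gamma,\theta}$ is locally Lipschitz, and $r_{\gamma,\theta}\lesssim1$ by Lemma~\ref{lem:corr}.

\begin{lemma}\label{lem:mean}
The gradient $\nabla I$ exists and is Lipschitz on $\Theta$, and $|\pi_\theta(r_{\gamma,\theta})-\nabla I(\theta)/4|\leq C\gamma^{1/2}$.
\end{lemma}

\begin{proof}
Drop the index $\theta$ and let $q=|v|^2-\Delta U$. Integration by parts gives
\begin{equation}\label{eq:ibp}
\pi(\ps{v}{\nabla\psi})=\pi(q\psi)\qquad\text{if }\psi,\nabla\psi\lesssim1\;.
\end{equation}
In particular $\pi(q)=0$. Let $\theta'=\theta+h\in\mathsf U$. By \textbf{L1} and $\nabla_\theta\pi=-\bar H\pi$,
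\[
I(\theta')-I(\theta)=2\pi(\ps{v}{\nabla(U_{\theta'}-U_\theta)})-\pi(|v|^2\ps{\bar H}{h})+O(|h|^2)\;.
\]
Apply \eqref{eq:ibp} and $U_{\theta'}-U_\theta-\ps{H}{h}\lesssim|h|^2$. We obtain
\begin{equation}\label{eq:gradI}
\nabla I(\theta)=\pi\big((2q-|v|^2)\bar H\big)\;,
\end{equation}
with a Taylor remainder $O(|h|^2)$ that is uniform on $\mathsf U$. So $I$ is both semiconvex and semiconcave, and $\nabla I$ is Lipschitz on $\Theta$.

Now fix a component of $\phi$. By \eqref{eq:ibp} and Lemma~\ref{lem:corr}, the first term of \eqref{eq:E} contributes
\[
\gamma^{-1}\pi(q(\phi-\Kg\phi))=-\tfrac12\pi(q\Delta\phi)+O(\gamma^{1/2})
\]
to $\pi(r)$. Since $[\nabla^2\phi]\lesssim1$, the second contributes $\frac12\pi(\ps{v}{\nabla^2\psi\,v})+O(\gamma^{1/2})$, where $\psi=\Kg\phi$. Applying \eqref{eq:ibp} to $\ps v{\nabla\psi}$ gives
\[
\pi(\ps{v}{\nabla^2\psi\,v})=\pi(q\ps{v}{\nabla\psi})-\tfrac12\pi(\ps{\nabla|v|^2}{\nabla\psi})\;.
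\]
On the right we may replace $\nabla\psi$ by $\nabla\phi$ at a cost $O(\gamma)$. The Poisson equation gives $\ps v{\nabla\phi}-\Delta\phi=\bar H$ and $\pi(\ps{\nabla|v|^2}{\nabla\phi})=\pi(|v|^2\bar H)$. Therefore
\[
\pi(r)=\tfrac12\pi(q\bar H)-\tfrac14\pi(|v|^2\bar H)+O(\gamma^{1/2})\;,
\]
and \eqref{eq:gradI} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:field}]
Integrate \eqref{eq:corr} against $\pi_{\gamma,\theta}$, whose moments are bounded by \eqref{eq:drift}. The choice $g=H_\theta$ gives $\pi_{\gamma,\theta}(H_\theta)-\nabla f(\theta)=\gamma\pi_{\gamma,\theta}(r_{\gamma,\theta})$. The choice $g=r_{\gamma,\theta}$ gives $\pi_{\gamma,\theta}(r_{\gamma,\theta})=\pi_\theta(r_{\gamma,\theta})+O(\gamma^{1/2})$. Conclude with Lemma~\ref{lem:mean}.
\end{proof}

\subsection{Averaging along the algorithm}

Assume \textbf{H1} from now on. Convexity is not used in this subsection, which follows the martingale and Poisson equation method of \cite{bmp}. Let $\mathcal F_n=\sigma(Z_1,\dots,Z_n)$ and $\Rk_n=\Rk_{\gamma_n,\theta_n}$. For deterministic $s_n$, write $y_n=\Os(s_n)$ if
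\[
|y_n|\leq Cs_n(1+|X_n|+|Z_{n+1}|)^p
\]
with deterministic $C$ and $p$. For instance, $X_{n+1}-X_n=\Os(\gamma_n^{1/2})$ and $\theta_{n+1}-\theta_n=\Os(\delta_n)$. Such bounds are preserved by conditioning on $\mathcal F_n$, and they imply that $y_n/s_n$ is bounded in every $L^q$, $q<\infty$. By the Borel--Cantelli lemma, a sequence that is $\Os(n^{-\eta})$ tends to zero almost surely.

Let $w$ be one of the sequences $\delta,\alpha,\beta$, and suppose that $\sum w_n=\infty$. Call $[n,m]$ a \emph{$w$-window} if $\sum_{k=n}^{m-1}w_k\leq1$, and define the random seminorm
\[
\|y_n\|_w=\limsup_{n\to\infty}\ \max\Big\{\Big|\sum_{k=n}^{m-1}y_k\Big|:[n,m]\text{ is a $w$-window}\Big\}\;.
\]
We call $(y_n)$ \emph{$w$-negligible} if $\|y_n\|_w=0$ almost surely. In that case, summing over consecutive maximal windows gives $\sum_{k<n}y_k=o(\sum_{k<n}w_k)$.

\begin{lemma}\label{lem:negl}
The sequence $(y_n)$ is $w$-negligible in each of the following cases:
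\begin{enumerate}[label=(\alph*)]
\item $y_n=\Os(n^{-\eta}w_n)$;
\item $y_n=z_{n+1}-z_n$, with $z_n=\Os(n^{-\eta})$;
\item $y_n=\Os(n^{-\eta}w_n^{1/2})$ is $\mathcal F_{n+1}$-measurable and $\PE[y_n|\mathcal F_n]=0$;
\item $y_n=(w_n/\gamma_n)(\Rk_n\psi_n-\psi_n)(X_n)$, where the functions $\psi_n$ are $\mathcal F_n$-measurable and
\[
\psi_n(X_n)=\Os(1),\quad\psi_n(X_{n+1})-\psi_n(X_n)=\Os(\gamma_n^{1/2}),\quad(\psi_{n+1}-\psi_n)(X_{n+1})=\Os(n^{-\eta}\gamma_n).
\]
\end{enumerate}
Moreover, for each $p$ there is $C$, independent of the stepsizes and the starting point, such that
\begin{equation}\label{eq:winmom}
\|w_n(1+|X_n|)^p\|_w\leq C\qquad\text{almost surely.}
\end{equation}
\end{lemma}

\begin{proof}
Cases (a) and (b) are immediate. In case (c), the Burkholder and Minkowski inequalities bound the $L^q$ norm of the maximum over windows starting at $n$ by $C_qn^{-\eta}$. Take $q$ large and apply the Borel--Cantelli lemma.

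In case (d), let $c_n=w_n/\gamma_n$. By \textbf{H1}, $c_n=O(\eps_n)$ and $c_{n+1}/c_n=1+O(\eps_n\gamma_n)$. Write
\begin{multline*}
y_n=(c_n\psi_n-c_{n+1}\psi_{n+1})(X_{n+1})+\{c_{n+1}\psi_{n+1}(X_{n+1})-c_n\psi_n(X_n)\}\\-c_n\{\psi_n(X_{n+1})-\Rk_n\psi_n(X_n)\}\;.
\end{multline*}
The three terms are of types (a), (b) and (c), the last being $\Os((c_nw_n)^{1/2})$. Finally, \eqref{eq:winmom} follows from \eqref{eq:polydrift} and (d) with $\psi_n=V_{p+1}$.
\end{proof}

\begin{lemma}\label{lem:avg}
Let $j\in\{0,1\}$ be such that $\delta_n/\gamma_n^{1+j}=O(n^{-\eta})$. Let $g_{n,\theta}\lesssim1$ be locally Lipschitz functions satisfying
\begin{equation}\label{eq:slow}
g_{n+1,\theta'}-g_{n,\theta}\lesssim\gamma_n^{-j}(|\theta-\theta'|+\delta_n)\;.
\end{equation}
Then $\|w_n\{g_{n,\theta_n}(X_n)-\pi_{\theta_n}(g_{n,\theta_n})\}\|_w\leq C\gamma_\infty^{1/2}$ almost surely. The constant $C$ depends only on the model and on the constants in $g_{n,\theta}\lesssim1$.
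\end{lemma}

\begin{proof}
Let $\psi_n=\To_{\gamma_n}\sol_{\theta_n}g_{n,\theta_n}$. The first two conditions of Lemma~\ref{lem:negl}(d) follow from Lemma~\ref{lem:poisson}(a) and $\To_\gamma\varphi-\varphi\lesssim\gamma$. If $\nabla\varphi,\Delta\varphi\lesssim1$, then $(\To_\gamma-\To_{\gamma'})\varphi\lesssim|\sqrt\gamma-\sqrt{\gamma'}|$. Together with Lemma~\ref{lem:poisson}(a),(c) and linearity, this gives
\begin{equation}\label{eq:psidiff}
(\psi_{n+1}-\psi_n)(X_{n+1})=\Os(\gamma_n^{-j}\delta_n)\;,
\end{equation}
which implies the third condition. The first term on the right of \eqref{eq:corr} is therefore negligible after multiplication by $w_n$. The second is $\lesssim\gamma_n^{1/2}$, and \eqref{eq:winmom} applies.
\end{proof}

The functions $r_{\gamma_n,\theta}$ satisfy \eqref{eq:slow} with $j=1$. Indeed, \eqref{eq:E} involves only $\nabla U_\theta$ and $\nabla\phi_\theta$, which are Lipschitz in $(\theta,x)$ with polynomial weights. Hence $\Eo_{\gamma',\theta'}\phi_{\theta'}-\Eo_{\gamma,\theta}\phi_\theta\lesssim|\theta-\theta'|+|\sqrt\gamma-\sqrt{\gamma'}|$, while $|\gamma_{n+1}^{-1}-\gamma_n^{-1}|\leq C\delta_n/\gamma_n$. The property persists after multiplication by a Lipschitz function of $\theta$.

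\begin{lemma}\label{lem:dec}
Let $r_n=r_{\gamma_n,\theta_n}(X_n)$. Then
\[
\delta_nH_{\theta_n}(X_{n+1})=\delta_n\nabla f(\theta_n)+\alpha_nr_n+\xi_n+\zeta_n-\zeta_{n+1}+\Os(\beta_n)\;,
\]
where $\zeta_n=\Os(\eps_n)$ is $\mathcal F_n$-measurable, $\xi_n$ is $\mathcal F_{n+1}$-measurable, $\PE[\xi_n|\mathcal F_n]=0$, and
\begin{equation}\label{eq:xi}
\xi_n=\sqrt{2\beta_n}\,\nabla\phi_{\theta_n}(X_n)Z_{n+1}+\Os(\sqrt{\beta_n\gamma_n})\;.
\end{equation}
\end{lemma}

\begin{proof}
Let $\psi_n=\To_{\gamma_n}\phi_{\theta_n}$ and $\Phi_n=\eps_n\psi_n-\delta_n\bar H_{\theta_n}$. Set $\zeta_n=\Phi_n(X_n)$ and $\xi_n=\eps_n\{\psi_n(X_{n+1})-\Rk_n\psi_n(X_n)\}$. Multiplying \eqref{eq:corr} at $X_n$ by $\delta_n$ and rearranging gives
\[
\delta_n\bar H_{\theta_n}(X_{n+1})=\alpha_nr_n+\xi_n+\zeta_n-\Phi_n(X_{n+1})\;.
\]
By \eqref{eq:psidiff} with $j=0$, \textbf{L1} and \textbf{H1}, we have $\Phi_n(X_{n+1})-\zeta_{n+1}=\Os(\eps_n\delta_n)=\Os(\beta_n)$. Finally, \eqref{eq:xi} follows from $\psi_n-\phi_{\theta_n}\lesssim\gamma_n$ and $\nabla^2\phi_\theta\lesssim1$.
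\end{proof}

\subsection{Proof of Theorems~\ref{thm:cons} and \ref{thm:freeze}}\label{sec:pf-freeze}

For $u\in\mS$, let $D_n(u)=\frac12|\theta_n-u|^2-\ps{\zeta_n}{\theta_n-u}$. Since $\Pi_\Theta$ is non-expansive,
\[
\tfrac12|\theta_{n+1}-u|^2\leq\tfrac12|\theta_n-u|^2-\delta_n\ps{H_{\theta_n}(X_{n+1})}{\theta_n-u}+\Os(\delta_n^2)\;.
\]
Insert Lemma~\ref{lem:dec}, and use $\ps{\zeta_{n+1}}{\theta_{n+1}-\theta_n}=\Os(\beta_n)$ and the convexity of $f$. With $W_n=C(1+|X_n|+|Z_{n+1}|)^p$, we get for all $u\in\mS$
\begin{equation}\label{eq:key}
D_{n+1}(u)\leq D_n(u)-\delta_n\{f(\theta_n)-\min\nolimits_\Theta f\}-\ps{\alpha_nr_n+\xi_n}{\theta_n-u}+\beta_nW_n\;.
\end{equation}
Recall that $\zeta_n\to0$ almost surely.

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
Since $\beta_n=\eps_n\delta_n$, the sequences $\xi_n$, $\ps{\xi_n}{\theta_n}$ and $\beta_nW_n$ are $\delta$-negligible. By \eqref{eq:winmom}, $\|\alpha_n|r_n|\|_\delta\leq C\gamma_\infty$. Let $\rho_n=\dist(\theta_n,\mS)$ and sum \eqref{eq:key} over $[n,m]$ with $u=\Pi_\mS\theta_n$. We obtain a constant $C_0$, depending only on the model, such that almost surely, for every $e>C_0\gamma_\infty$ and every $\delta$-window with $n$ large,
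\[
\tfrac12\rho_m^2\leq\tfrac12\rho_n^2-\sum_{k=n}^{m-1}\delta_k\{f(\theta_k)-\min\nolimits_\Theta f\}+e\;.
\]
For $\rho>0$ let $\mu(\rho)=\inf\{f(\theta)-\min_\Theta f:\theta\in\Theta,\ \dist(\theta,\mS)\geq\rho\}\in(0,\infty]$. Suppose that $e\leq\min\{\rho^2/2,\mu(\rho)/4\}$. Cut the late indices into consecutive maximal windows, each of weight at least $1/2$. If $\rho_k\geq\rho$ throughout such a window, then $\rho_k^2/2$ drops by at least $\mu(\rho)/4$ across it. Otherwise $\rho_k^2\leq2\rho^2$ at its right endpoint. Hence $\rho_k^2\leq2\rho^2$ at all sufficiently late endpoints, and $\rho_k^2\leq3\rho^2$ between them. We may take $\omega(\gamma)=\inf\{2\rho:C_0\gamma<\min\{\rho^2/2,\mu(\rho)/4\}\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:freeze}]
(a) Since $\sum\delta_n=\infty$, we have $\gamma_\infty=0$, and so $\Lim\subset\mS$. The series $\sum(\alpha_n|r_n|+\beta_nW_n)$ has finite mean. The martingales $\sum\xi_n$ and $\sum\ps{\xi_n}{\theta_n}$ are bounded in $L^2$. By \eqref{eq:key}, almost surely $\sum\delta_n\{f(\theta_n)-\min_\Theta f\}$ is finite and $|\theta_n-u|$ converges for every $u\in\mS$. Take $u\in\Lim$.

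(b) Taking expectations in \eqref{eq:key} with $u=\theta_0$ gives
\[
\PE|\theta_\infty-\theta_0|^2\leq C\Big\{\eps_{n_0}+\sum_{n\geq n_0}(\alpha_n+\beta_n)\Big\}\;.
\]
The constant does not depend on $n_0$, because the moment bound and the constants in \textbf{H1} remain valid for the shifted stepsizes.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:select}}\label{sec:pf-select}

Let $G=\nabla I/4$. The inclusion \eqref{eq:flow} is a Lipschitz perturbation of a maximal monotone one. It therefore has unique Lipschitz solutions, which depend continuously on their initial point \cite[Chapter III]{brezis}. At almost every time, $\dot u$ is orthogonal to $\mathrm N_\mS(u)$. Hence $|\dot u|\leq|G(u)|$ and $\frac{\rmd}{\rmd t}I(u)=-4|\dot u|^2$.

\emph{Step 1: an averaged inequality.} The sequences $\xi_n$, $\ps{\xi_n}{\theta_n}$ and $\beta_nW_n$ are now $\alpha$-negligible. Since $\delta_n/\gamma_n^2=\beta_n/\alpha_n$, Lemma~\ref{lem:avg} applies with $j=1$. With Lemma~\ref{lem:mean}, it gives
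\[
\|\alpha_n(r_n-G(\theta_n))\|_\alpha+\|\alpha_n\ps{r_n-G(\theta_n)}{\theta_n}\|_\alpha\leq C\gamma_\infty^{1/2}\;.
\]
Put $e_0=\omega(\gamma_\infty)+C\gamma_\infty^{1/2}$ with $C$ large enough, and let $h\in(e_0^{1/2},1]$. If there is no such $h$, the bound \eqref{eq:track} below is trivial. By Theorem~\ref{thm:cons} and \eqref{eq:key}, almost surely, for all large $n$, all $\alpha$-windows $[n,m]$ and all $u\in\mS$, we have $\dist(\theta_n,\mS)\leq h^2$ and
\begin{equation}\label{eq:evi}
\tfrac12|\theta_m-u|^2\leq\tfrac12|\theta_n-u|^2-\sum_{k=n}^{m-1}\alpha_k\ps{G(\theta_k)}{\theta_k-u}+h^2\;.
\end{equation}

\emph{Step 2: comparison with the flow.} We argue as in the uniqueness proof for B\'enilan's integral solutions. Suppose that $s=t_m-t_n\leq h$. By \eqref{eq:evi} with $u=\Pi_\mS\theta_n$, the number $\rho=\max_{n\leq k\leq m}|\theta_k-u|$ satisfies $\rho^2\leq Ch\rho+3h^2$. So $|\theta_k-\theta_n|\leq Ch$ for $n\leq k\leq m$. For any solution $u(\cdot)$ of \eqref{eq:flow}, \eqref{eq:evi} now gives
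\[
\tfrac12|\theta_m-u(t_n)|^2\leq\tfrac12|\theta_n-u(t_n)|^2-s\ps{G(\theta_n)}{\theta_n-u(t_n)}+Ch^2\;.
\]
By \eqref{eq:flow}, $\ps{\dot u}{u-z}\leq\ps{G(u)}{z-u}$ for $z\in\mS$. Taking $z=\Pi_\mS\theta_m$ and integrating over $[t_n,t_m]$ gives
\[
\tfrac12|\theta_m-u(t_m)|^2\leq\tfrac12|\theta_m-u(t_n)|^2+s\ps{G(u(t_n))}{\theta_n-u(t_n)}+Ch^2\;.
\]
Since $G$ is Lipschitz, these two inequalities yield
\[
|\theta_m-u(t_m)|^2\leq(1+Ch)|\theta_n-u(t_n)|^2+Ch^2\;.
\]
Once $\alpha_k\leq h/2$, an interval of length $T$ is covered by at most $2T/h+1$ such steps. Starting from $u(t_n)=\Pi_\mS\theta_n$, the squared error stays below $C_Th$. Letting $h\downarrow e_0^{1/2}$, we obtain
\begin{equation}\label{eq:track}
\limsup_n\ \max_{m:\,0\leq t_m-t_n\leq T}|\theta_m-\Psi_{t_m-t_n}(\Pi_\mS\theta_n)|\leq C_Te_0^{1/4}\;.
\end{equation}

\emph{Step 3: proof of (a).} Here $e_0=0$, so \eqref{eq:track} is the first claim. For the second we adapt \cite[Proposition 6.4]{benaim}. Suppose that $\liminf I(\theta_n)<\limsup I(\theta_n)$, and choose $\ell\notin I(\mC)$ strictly between them. By compactness,
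\[
\sup\{I(\Psi_tu):u\in\mS,\ I(u)\leq\ell,\ t\geq1\}<\ell\;.
\]
Take a large $n$ with $I(\Pi_\mS\theta_n)\leq\ell$. By \eqref{eq:track}, $I(\theta_m)\leq\ell+o(1)$ when $t_m-t_n\in[0,2]$, and $I(\Pi_\mS\theta_m)\leq\ell$ when $t_m-t_n\in[1,2]$. By induction $\limsup I(\theta_n)\leq\ell$, a contradiction. So $I$ is constant on $\Lim$. By \eqref{eq:track}, $\Psi_t(\Lim)\subset\Lim$, and hence $\Lim\subset\mC$. It is connected because $\theta_{n+1}-\theta_n\to0$.

\emph{Step 4: proof of (b).} By LaSalle's principle, $I(\Psi_tu)\downarrow\min_\mS I$ for every $u\in\mS$. The convergence is uniform by Dini's theorem. Hence $\sigma(T)=\sup\{\dist(\Psi_tu,\mC):u\in\mS,\ t\geq T-1\}$ tends to zero. By \eqref{eq:track},
\[
\limsup_m\dist(\theta_m,\mC)\leq\inf_{T\geq1}\{\sigma(T)+C_Te_0^{1/4}\}\;.
\]
The right-hand side is a modulus in $\gamma_\infty$.\qed

\subsection{Proof of Theorem~\ref{thm:wander}}\label{sec:pf-wander}

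The condition $\alpha_n=O(\beta_n)$ means that $\gamma_n=O(\eps_n)$. Thus $\gamma_n=O(n^{-\eta})$, and $\Lim\subset\mS$ by Theorem~\ref{thm:cons}. Fix $u\in\mS$ and an open ball $\mathsf B$ centred at $u$. By separability, it suffices to show that $\{\Lim\subset\mS\setminus\mathsf B\}$ is a null event.

Write $D_n=D_n(u)$. After enlarging $W_n$ to absorb $\alpha_nr_n$, \eqref{eq:key} gives
\[
D_{n+1}\leq D_n+y_n\;,\qquad y_n=-\ps{\xi_n}{\theta_n-u}+\beta_nW_n\;.
\]
Define $\bar W$ by $\bar W(X_n)=\PE[W_n|\mathcal F_n]$. For $\lambda>0$, let
\[
g_\theta(x)=\rme^{-\lambda|\theta-u|^2/2}\big\{\lambda\bar W(x)-\lambda^2|\nabla\ps{\phi_\theta}{\theta-u}(x)|^2\big\}\;.
\]
For $\theta\in\mS\setminus\mathsf B$, the function $\ps{\phi_\theta}{\theta-u}$ is not constant, by \textbf{L3} and the Poisson equation. So $\pi_\theta(|\nabla\ps{\phi_\theta}{\theta-u}|^2)$ is positive on this compact set. It is continuous in $\theta$ by Lemma~\ref{lem:poisson}. We can therefore fix $\lambda$ so large that
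\begin{equation}\label{eq:neg}
\sup_{\theta\in\mS\setminus\mathsf B}\pi_\theta(g_\theta)<0\;.
\end{equation}

Let $\chi$ be a bounded non-decreasing function with three bounded derivatives, equal to $-\rme^{-\lambda t}$ on an open interval containing $\{|\theta-u|^2/2:\theta\in\Theta\}$. Then
\[
\chi(D_{n+1})-\chi(D_n)\leq Y_n:=\chi(D_n+y_n)-\chi(D_n)=\Os(\beta_n^{1/2})\;.
\]
By \eqref{eq:xi},
\[
\PE[y_n^2|\mathcal F_n]=2\beta_n|\nabla\ps{\phi_{\theta_n}}{\theta_n-u}(X_n)|^2+\Os(n^{-\eta}\beta_n)\;.
\]
Also $\PE[y_n|\mathcal F_n]=\beta_n\bar W(X_n)$ and $D_n=|\theta_n-u|^2/2+\Os(\eps_n)$. A second-order Taylor expansion of $\chi$ at $D_n$ therefore gives
\[
\PE[Y_n|\mathcal F_n]=\beta_ng_{\theta_n}(X_n)+\Os(n^{-\eta}\beta_n)\;.
\]
Let $B_n=\sum_{k\leq n}\beta_k$. Since $\sum\beta_n/B_n^2<\infty$, martingale convergence and Kronecker's lemma give $\sum_{k\leq n}(Y_k-\PE[Y_k|\mathcal F_k])=o(B_n)$ almost surely. By Lemma~\ref{lem:poisson}, $g_\theta$ satisfies \eqref{eq:slow} with $j=0$. Lemma~\ref{lem:avg} with $w=\beta$ now yields
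\[
\chi(D_{n+1})-\chi(D_0)\leq\sum_{k\leq n}\beta_k\pi_{\theta_k}(g_{\theta_k})+o(B_n)\qquad\text{almost surely.}
\]
On $\{\Lim\subset\mS\setminus\mathsf B\}$, the right-hand side tends to $-\infty$, by \eqref{eq:neg} and the continuity of $\theta\mapsto\pi_\theta(g_\theta)$. The left-hand side is bounded, so this event is null.\qed

\end{document}
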